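\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\title{A short proof for optimal resource control in a logistic
reaction diffusion advection model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Bao, Li, Liang and Zhao on the
existence, characterization and uniqueness of the optimal resource for a
logistic population with diffusion, bounded advection and no-flux boundary
condition. The characterization and the uniqueness both follow from one exact
formula for the increment of the net benefit. Uniqueness, previously obtained
for a small final time $T$ and a large cost constant $B$, is proved whenever
$T\le 4B$. The proof needs no sensitivity equation, no $L^\infty$ bound on the
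density and no parabolic regularity theory.
\end{abstract}

\section{Introduction}
This paper concerns the choice of the resource $m(x,t)$ in the population model
\begin{equation}\label{State}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-u\vec h]=u(m-u) &\text{in } Q_T=\Omega\times(0,T),\\
\mu\frac{\partial u}{\partial\nu}-u\vec h\cdot\nu=0
   &\text{on } S_T=\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 &\text{in }\Omega.
\end{cases}
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(H)] $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded smooth domain,
$\mu,T,M,B$ are positive constants, $\vec h\in L^\infty(Q_T)^d$, and
$0\le u_0\in L^\infty(\Omega)$.
\end{itemize}
The density $u=u(m)$, called the state, is the non-negative weak solution of
\eqref{State}. A control is optimal if it maximizes the net benefit
\begin{equation}\label{Objective}
J(m)=\int_{Q_T}[u-Bm^2]\,dxdt
\quad\text{over}\quad U=\{m\in L^\infty(Q_T):0\le m\le M\}.
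\end{equation}
Thus a large population is rewarded, and the resource is paid for at a
quadratic rate.

The study of how to arrange a resource for a diffusing species goes back to
Cantrell and Cosner \cite{CC}. Ding et al.\ \cite{Ding} used optimal control to
choose the growth rate in a steady state model, and Bintz and Lenhart \cite{BL}
studied resource allocation in a time-dependent one. Finotti, Lenhart and Phan
\cite{FLP} took the advection as the control. Problem
\eqref{State}--\eqref{Objective} was treated by Bao, Li, Liang and Zhao
\cite{BLLZ}. Their proof starts from the solvability of \eqref{State} with a
uniform $L^\infty$ bound, for which they refer to the arguments of \cite{FLP}.
They differentiate the map $m\mapsto u(m)$, and bound the adjoint by
$W^{2,1}_l$ estimates and Sobolev embedding. They then obtain uniqueness from
coupled, exponentially weighted energy estimates for two states and two
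adjoints.

A different approach is to compute the increment of the objective exactly. This
idea is classical, see Rozonoer \cite{Roz}, and \cite{PS,CPSA} for recent
developments. For semilinear elliptic equations with additive control, Ahmad
Ali, Deckelnick and Hinze \cite{ADH1,ADH2} used such a computation to show that
a critical point is the unique global optimum if its adjoint is small or has a
favorable sign. In \cite{ADH2} the sign is checked by a maximum principle.
Ebenbeck and Knopf \cite{EK} carried the method over to a tumor growth model.
Our uniqueness proof follows the strategy of \cite{ADH1,ADH2}.

We prove the three main theorems of \cite{BLLZ} in the following form.

\begin{thm}[Existence of the optimal control]\label{Thm1}
Under {\rm(H)}, the functional $J$ attains its maximum on $U$.
\end{thm}

\begin{thm}[Characterization of the optimal control]\label{Thm2}
Assume {\rm(H)}, and let $m$ be an optimal control with state $u$. Then the
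adjoint problem
\begin{equation}\label{Adjoint}
\begin{cases}
-p_t-\mu\Delta p-\vec h\cdot\nabla p-(m-2u)p=1 &\text{in } Q_T,\\
\frac{\partial p}{\partial\nu}=0 &\text{on } S_T,\\
p(\cdot,T)=0 &\text{in }\Omega
\end{cases}
\end{equation}
has a unique weak solution $p\in L^2((0,T),H^1(\Omega))$ with
$p_t\in L^2((0,T),H^1(\Omega)^*)$, and
\begin{equation}\label{Formula}
m=\max\Big\{\min\Big\{M,\frac{up}{2B}\Big\},0\Big\}\quad\text{a.e.\ in } Q_T.
\end{equation}
\end{thm}

\begin{thm}[Uniqueness of the optimal control]\label{Thm3}
Assume {\rm(H)} and $T\le4B$. Then the optimality system \eqref{State},
\eqref{Adjoint}, \eqref{Formula} has exactly one weak solution $(m,u,p)$ with
$u\ge0$, and $m$ is the only optimal control.
\end{thm}

In \cite{BLLZ} it is also assumed that $u_0\in H^1(\Omega)$, and uniqueness is
asserted for $T<T_0$ and $B>B_0$ with unspecified $T_0,B_0$. By Theorem
\ref{Thm3} one may take any $B_0>0$ and $T_0=4B_0$, whatever
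$\Omega,\mu,\vec h,M$ and $u_0$ are.

The simplification comes from two observations. First, if the control changes
by $k$ and the state by $w$, the nonlinear remainder in \eqref{State} is exactly
$w(k-w)$, which is at most $k^2/4$. Hence the quadratic cost absorbs this
remainder as soon as $0\le p\le4B$, and the uniqueness proof needs no estimate
of $w$. Second, for $T\le 4B$, formula \eqref{Formula} itself forces
$p\le T-t$. Theorem \ref{Thm1} is proved by the direct method, as in
\cite{BLLZ}. No lemma of \cite{BLLZ} or \cite{FLP} is used: we construct the
state and the adjoint from the linear $L^2$ theory and Schauder's theorem.

Section 2 solves the state and adjoint equations and derives the increment
formula. Section 3 proves the three theorems. Section 4 comments on the
simulations in \cite{BLLZ}.

\section{Preliminary lemmas}
Let $V=H^1(\Omega)$ and $W=\{y\in L^2((0,T),V):y_t\in L^2((0,T),V^*)\}$. We write
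$y^+=\max\{y,0\}$ and
\[
a(y,\theta)=\int_\Omega(\mu\nabla y-y\vec h)\cdot\nabla\theta\,dx,
\qquad \kappa=\frac{\|\vec h\|_{L^\infty}^2}{4\mu}.
\]
Young's inequality gives
\begin{equation}\label{Young}
y\,\vec h\cdot\nabla y-\mu|\nabla y|^2\le\kappa y^2.
\end{equation}

\begin{defn}
Let $y\in W$ and let $f$ be measurable on $Q_T$. We write $Ly=f$, respectively
$L^*y=f$, if for a.e.\ $t$ and all $\theta\in V$ we have $f\theta\in L^1(\Omega)$
and
\[
\langle y_t,\theta\rangle+a(y,\theta)=\int_\Omega f\theta\,dx,
\quad\text{respectively}\quad
-\langle y_t,\theta\rangle+a(\theta,y)=\int_\Omega f\theta\,dx.
\]
A state for $m\in U$ is a non-negative $u\in W$ with $Lu=u(m-u)$ and $u(0)=u_0$.
An adjoint for $(m,u)$ is a function $p\in W$ with $L^*p=1+(m-2u)p$ and $p(T)=0$.
\end{defn}

These are the usual weak forms of \eqref{State} and \eqref{Adjoint}. We use three
textbook facts. For (A) and (B) see \cite[Chapter XVIII]{DL} and
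\cite[Chapter III]{Sh}; for (C) see \cite[Corollary 11.2]{GT}.
\begin{itemize}
\item[(A)] The space $W$ embeds continuously in $C([0,T],L^2(\Omega))$ and
compactly in $L^2(Q_T)$, and $C^1([0,T],V)$ is dense in $W$.
\item[(B)] (Lions) For $f\in L^2(Q_T)$ and $y_0\in L^2(\Omega)$, the problem
$Ly=f$, $y(0)=y_0$ has a unique solution, and $(f,y_0)\mapsto y\in W$ is linear
and bounded. The same holds for $L^*y=f$, $y(T)=y_0$.
\item[(C)] (Schauder) A continuous map of a Banach space into itself with
relatively compact range has a fixed point.
\end{itemize}
The density in (A) justifies integration by parts in time. Thus, if
$Lw,L^*p\in L^2(Q_T)$ and $w(0)=p(T)=0$, then
\begin{equation}\label{Dual}
\int_{Q_T}p\,Lw\,dxdt=\int_{Q_T}w\,L^*p\,dxdt.
\end{equation}
It also gives the chain rule: if $y\in W$ and $\phi=\Phi'$ is Lipschitz and
piecewise $C^1$, then $\int_\Omega\Phi(y)\,dx$ is absolutely continuous in $t$,
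with derivative $\langle y_t,\phi(y)\rangle$. Indeed, the integrated form of
this rule passes to the limit, because $y_n\to y$ in $W$ implies
$\phi(y_n)\rightharpoonup\phi(y)$ in $L^2((0,T),V)$.

All our pointwise bounds come from the usual weak maximum principle.

\begin{lem}\label{Max}
Suppose that $Ly=f$ and $y(0)\le0$, or that $L^*y=f$ and $y(T)\le0$. If
$f\le cy$ a.e.\ on $\{y>0\}$ for some constant $c$, then $y\le0$.
\end{lem}

\begin{proof}
Take $\theta=y^+$. Since $a(y,y^+)=a(y^+,y)=a(y^+,y^+)$, \eqref{Young} gives
\[
\pm\frac12\frac{d}{dt}\int_\Omega(y^+)^2dx\le(\kappa+c)\int_\Omega(y^+)^2dx,
\]
with the plus sign for $L$ and the minus sign for $L^*$. By Gronwall's
inequality, $y^+=0$.
\end{proof}

\begin{lem}\label{Lip}
Let $u$ and $v$ be states for the controls $m$ and $m+k$ in $U$, where
$|k|\le\delta$ for a constant $\delta\ge0$. Then $|v-u|\le(e^{\delta T}-1)u$.
\end{lem}

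\begin{proof}
Put $y=e^{-\delta t}v-u$. On $\{y>0\}$ we have $v>u$, and so
\[
Ly=e^{-\delta t}v(m+k-\delta-v)-u(m-u)\le(m-u)y\le My.
\]
Lemma \ref{Max} gives $v\le e^{\delta t}u$, and by symmetry
$v\ge e^{-\delta t}u$.
\end{proof}

Next we solve both equations at once, by the standard truncation between a
lower and an upper solution. Let $z$ solve $Lz=0$, $z(0)=u_0$, and set
\[
\bar u=e^{Mt}z,\qquad \bar p=\frac{e^{M(T-t)}-1}{M}.
\]
Then $L\bar u=M\bar u$ and $L^*\bar p=1+M\bar p$. Also $z\ge0$ by Lemma \ref{Max}.

\begin{lem}\label{Solve}
We have $\bar u\in L^4(Q_T)$. Every $m\in U$ has exactly one state $u$ and
exactly one adjoint $p$, and they satisfy $0\le u\le\bar u$ and $0\le p\le\bar p$.
\end{lem}

\begin{proof}
Let $\phi_n(s)=s\min\{s^2,n^2\}$ and $\Phi_n(s)=\int_0^s\phi_n$. For $s\ge0$ we
have $0\le s\phi_n'\le3\phi_n$, and integrating this gives $s\phi_n\le4\Phi_n$.
Testing $Lz=0$ with $\phi_n(z)$ and using \eqref{Young}, we find
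\[
\frac{d}{dt}\int_\Omega\Phi_n(z)\,dx\le\kappa\int_\Omega z^2\phi_n'(z)\,dx
\le12\kappa\int_\Omega\Phi_n(z)\,dx.
\]
As $\Phi_n(s)\uparrow s^4/4$, Gronwall's inequality yields
$\int_\Omega z^4dx\le e^{12\kappa t}\int_\Omega u_0^4\,dx$. So
$\bar u\in L^4(Q_T)$.

First for the state, and then for the adjoint, define
\[
(\Lambda,\ F(s),\ \bar y)=(L,\ s(m-s),\ \bar u),
\quad\text{respectively}\quad(L^*,\ 1+(m-2u)s,\ \bar p).
\]
In both cases $F(0)\ge0$ and $F(\bar y)\le\Lambda\bar y$, and $\bar y\ge0$ takes
the prescribed initial or final value. For $y\in L^2(Q_T)$, let $Ky$ be the
solution of
\[
\Lambda(Ky)=F(\min\{y^+,\bar y\})
\]
with that initial or final value. The right side is bounded in modulus by
$M\bar u+\bar u^2$, respectively $1+(M+2\bar u)\bar p$, which is a fixed function
in $L^2(Q_T)$. By (A), (B) and dominated convergence, $K$ is continuous on
$L^2(Q_T)$ and has relatively compact range. By (C) it has a fixed point $y$.
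Now
\[
\Lambda(-y)=-F(0)\le0\ \text{ on }\{y<0\},\qquad
\Lambda(y-\bar y)=F(\bar y)-\Lambda\bar y\le0\ \text{ on }\{y>\bar y\}.
\]
Lemma \ref{Max} gives $0\le y\le\bar y$, and hence $\Lambda y=F(y)$.

The state is unique by Lemma \ref{Lip} with $\delta=0$. The difference $y$ of two
adjoints satisfies $L^*y=(m-2u)y$ with $m-2u\le M$. Lemma \ref{Max}, applied to
$\pm y$, shows that $y=0$.
\end{proof}

The solutions of \eqref{State} used in \cite{BLLZ} are non-negative weak
solutions, so by uniqueness they coincide with our states. The last lemma
replaces both the sensitivity equation and the coupled energy estimates of that
paper.

\begin{lem}\label{Incr}
Let $m,m+k\in U$. Let $u$ and $p$ be the state and adjoint of $m$, and let
$w=u(m+k)-u(m)$ be the difference of the two states. Then
\begin{equation}\label{Increment}
J(m+k)-J(m)=\int_{Q_T}\big[(up-2Bm)k+p\,w(k-w)-Bk^2\big]\,dxdt.
\end{equation}
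\end{lem}

\begin{proof}
Subtracting the two state equations gives $w(0)=0$ and
\[
Lw=(m-2u)w+uk+w(k-w),\quad\text{while}\quad L^*p=(m-2u)p+1.
\]
Both right sides belong to $L^2(Q_T)$ by Lemma \ref{Solve}. In \eqref{Dual} the
terms $(m-2u)wp$ cancel, which leaves
\[
\int_{Q_T}w\,dxdt=\int_{Q_T}p\,[uk+w(k-w)]\,dxdt.
\]
Subtract $\int_{Q_T}(2Bmk+Bk^2)\,dxdt$ from both sides.
\end{proof}

\section{The proof of the main results}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Let $m_n\in U$ be a maximizing sequence, with states $u_n$. The functions
$f_n=m_nu_n-u_n^2$ satisfy $|f_n|\le M\bar u+\bar u^2$, so $u_n$ is bounded in $W$
by (B). By (A) and weak$^*$ compactness, along a subsequence $u_n\to u$ in
$L^2(Q_T)$ and a.e., and $m_n\to m\in U$ weakly$^*$ in $L^\infty(Q_T)$. Write
\[
f_n-(mu-u^2)=m_n(u_n-u)-(u_n^2-u^2)+(m_n-m)u.
\]
Since $0\le u_n\le\bar u\in L^4(Q_T)$, the first two terms tend to zero in
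$L^2(Q_T)$. The third tends to zero weakly. The solution map in (B) is weakly
continuous, so $u$ is the state of $m$. Weak lower semicontinuity of the $L^2$
norm now gives $J(m)\ge\lim J(m_n)=\sup_UJ$.
\end{proof}

For $m\in U$ with state $u$ and adjoint $p$, let $P\in U$ denote the right side of
\eqref{Formula}. Since $P$ is the point of $[0,M]$ nearest to $up/(2B)$, we have,
a.e.\ in $Q_T$,
\begin{equation}\label{Proj}
(up-2BP)(s-P)\le0\quad\text{for all } s\in[0,M].
\end{equation}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Lemma \ref{Solve} provides the unique adjoint $p$. Put $l=P-m$. With $s=m$,
\eqref{Proj} reads $(up-2Bm)l\ge2Bl^2$. For $0<\varepsilon\le1$ take
$k=\varepsilon l$. Then $m+k\in U$ and $|k|\le\varepsilon M$, so
$|w|\le\varepsilon e^{MT}u$ by Lemma \ref{Lip}. As $p$ is bounded and
$u\in L^2(Q_T)$, optimality and \eqref{Increment} give
\[
0\ge J(m+\varepsilon l)-J(m)\ge2B\varepsilon\int_{Q_T}l^2\,dxdt-C\varepsilon^2,
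\]
with $C$ independent of $\varepsilon$. Dividing by $\varepsilon$ and letting
$\varepsilon\to0$, we get $l=0$. This is \eqref{Formula}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
A solution exists by Theorems \ref{Thm1} and \ref{Thm2}. Let $(m,u,p)$ be any
solution with $u\ge0$. Then $m=P\in U$, and $p\ge0$ by Lemma \ref{Solve}. Hence
\eqref{Formula} implies $up\ge2Bm$. The function $y=p-(T-t)$ vanishes at $t=T$,
and since $T\le4B$,
\[
L^*y=mp-2up\le m(p-4B)\le my.
\]
Lemma \ref{Max} with $c=M$ gives $p\le T-t$.

Now let $m+k$ be any control in $U$. By \eqref{Proj} with $s=m+k$, we have
$(up-2Bm)k\le0$. Since $w(k-w)\le k^2/4$ and $0\le p\le T-t$, formula
\eqref{Increment} yields
\[
J(m+k)\le J(m)-\int_{Q_T}\Big(B-\frac{T-t}{4}\Big)k^2\,dxdt.
\]
The weight is positive for $t>0$, so $m$ is the only maximizer of $J$. All
solutions of the optimality system therefore have the same $m$, and by Lemma
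\ref{Solve} they have the same $u$ and $p$.
\end{proof}

\section{A remark on the numerical simulations}
The computations in \cite[Section 4]{BLLZ} approximate solutions of the
optimality system with $T=1$. For the no-flux examples with $B=0.5$ and $B=1$,
Theorem \ref{Thm3} shows that this system has a single solution, and that its
control is the global maximizer. The examples with $B=0.05$ and $B=0.1$ lie
outside the range $T\le4B$. We do not claim that the constant $4$ is the best
possible.

\end{document}
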